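\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}
\title{Strong consistency of the maximum likelihood drift estimator in the homogeneous diffusion model follows from It\^o's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Mishura's theorem that the maximum likelihood estimator of $\theta$ in the equation $dX_t=\theta a(X_t)dt+b(X_t)dW_t$ is strongly consistent under local integrability conditions alone. The tools are It\^o's formula, the Cauchy--Schwarz inequality and the law of the iterated logarithm. Recurrence and transience play no role. Consistency of the discretized estimator is obtained as a consequence.
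\end{abstract}

\begin{keyword}
Homogeneous diffusion\sep maximum likelihood estimator\sep strong consistency\sep observed information\sep discrete observations
\MSC[2020] 62F12 \sep 62M05 \sep 60H10 \sep 60G44
\end{keyword}
\end{frontmatter}

\section{Introduction}

Drift estimation for diffusions is a classical subject; see, for instance, the books \cite{lish} and \cite{soren}. For the model $dX_t=\theta a(X_t)dt+b(X_t)dW_t$, Mishura \cite[Theorem 3.3]{mishura} proved that the maximum likelihood estimator is strongly consistent without any assumption of ergodicity. The whole difficulty is to show that the observed information $A_t=\int_0^t(a^2/b^2)(X_s)ds$ tends to infinity. For recurrent $X$ she uses the divergence of local times. For transient $X$ she applies the integral test of \cite{miur}, proved there through the Ray--Knight or the Williams theorem, and then estimates the double integral that appears in the test.

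Tests of this type have more elementary proofs, see \cite{ksy} and \cite{cmv}, but the two cases and the verification of the test remain. One can also deduce $A_\infty=\infty$ from the criteria for singularity of diffusion laws in \cite{chur}, \cite{miur2} and \cite{crur}, which rest on an analysis of boundary behavior. A time change reduces the question to Feller's test for explosions \cite{criens}, but requires $a^2/b^2$ to be locally bounded away from zero.

The proof below needs no integral test, scale function, Markov property or change of measure. We show that, on the event $\{A_\infty<\infty\}$, the integral $\int_0^\infty f(X_s)ds$ of a nontrivial $f\geq0$ is finite exactly when the path of $X$ is bounded. This criterion does not depend on $f$. Since the integral is finite for $f=a^2/b^2$ and infinite for $f=1$, the event has probability zero.

The ingredients are known. Our convex test function is the one that gives mean exit times of a driftless diffusion \cite[Section 5.5]{kash}. The principle that a drift with $A_\infty<\infty$ cannot carry a stochastic integral bounded from below to infinity is familiar in mathematical finance, cf.\ \cite{kaka}. The final passage from $A_\infty=\infty$ to consistency is the usual one, as in \cite{mishura}. What appears to be new is the comparison of the two integrals.

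Section 2 describes the model and the two textbook facts on which the proof relies. Section 3 contains the proof. Section 4, which is not needed for the main theorem, derives from it the result of \cite{mishura} on discrete observations.

\section{Preliminaries}

Fix $x_0,\theta\in\R$ and Borel functions $a,b:\R\to\R$, with $b$ nowhere zero. Throughout, $X$ is any weak solution, defined for all $t\geq0$, of the equation
\begin{equation}\label{sde}
X_t=x_0+\theta\int_0^t a(X_s)ds+\int_0^t b(X_s)dW_s .
\end{equation}
Here $W$ is a Wiener process on a filtered probability space satisfying the usual conditions. We use the following facts.

\medskip
\noindent(i) \emph{It\^o's formula} \cite[Chapter VI, Theorem 1.5 and Corollary 1.6]{ry}. If $F'$ is an indefinite integral of a locally integrable Borel function $F''\geq0$, then a.s., for all $t\geq 0$,
\[
F(X_t)=F(x_0)+\int_0^tF'(X_s)dX_s+\frac12\int_0^tF''(X_s)d\langle X\rangle_s ,
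\]
and all terms are finite. This holds for every continuous semimartingale starting from $x_0$.

\medskip
\noindent(ii) \emph{Growth of a continuous local martingale} $N$ with $N_0=0$. Almost surely on $\{\langle N\rangle_\infty<\infty\}$ the path of $N$ is bounded. Almost surely on $\{\langle N\rangle_\infty=\infty\}$,
\[
\limsup_{t\to\infty}\frac{N_t}{\sqrt{\langle N\rangle_t}}=+\infty,\qquad
\liminf_{t\to\infty}\frac{N_t}{\sqrt{\langle N\rangle_t}}=-\infty,\qquad
\lim_{t\to\infty}\frac{N_t}{\langle N\rangle_t}=0 .
\]
Indeed, $N_t=B_{\langle N\rangle_t}$ for a Wiener process $B$, possibly on an enlarged space \cite[Chapter V, Theorem 1.7]{ry}, and $B$ obeys the law of the iterated logarithm \cite[Chapter II, \S1]{ry}.

\section{Strong consistency for continuous observations}

As in \cite{mishura}, put $c=a/b^2$ and $d=a^2/b^2$. Our assumption is
\[
(A)\quad \frac1{b^2}\ \text{ and }\ \frac d{b^2}\ \text{ are locally integrable.}
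\]
We call a function \emph{nonzero} if it does not vanish Lebesgue almost everywhere.

Given a Borel function $f\geq0$ with $f/b^2$ locally integrable, and a point $z\in\R$, define
\[
F(x)=\int_z^x\int_z^y\frac{2f(u)}{b^2(u)}\,du\,dy\geq0,\qquad Y_t=\int_0^tF'(X_s)dX_s .
\]
Since $d\langle X\rangle_s=b^2(X_s)ds$, It\^o's formula reads
\begin{equation}\label{ito}
F(X_t)-\int_0^tf(X_s)ds=F(x_0)+Y_t .
\end{equation}
The choice $f=d$ shows that $A_t=\int_0^td(X_s)ds$ is finite for finite $t$. Hence $M_t=\int_0^t(a/b)(X_s)dW_s$ is a continuous local martingale with $\langle M\rangle=A$. As soon as $A_t>0$, the maximum likelihood estimator is given by
\begin{equation}\label{mle}
\hat\theta_t=\frac{\int_0^tc(X_s)dX_s}{\int_0^td(X_s)ds}=\theta+\frac{M_t}{A_t}.
\end{equation}

\begin{theorem}\label{key}
Assume $(A)$, and let $f\geq0$ be a nonzero Borel function with $f/b^2$ locally integrable. Then, a.s.\ on the event $\{A_\infty<\infty\}$,
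\[
\int_0^\infty f(X_s)ds<\infty\quad\Longleftrightarrow\quad\sup_{t\geq0}|X_t|<\infty .
\]
\end{theorem}

\begin{proof}
Choose $z$ so that the set $\{f>0\}$ has positive measure on each side of $z$. Then the nondecreasing function $F'$ takes both signs, so $F(x)\to\infty$ as $|x|\to\infty$. Thus the path of $F(X)$ is bounded if and only if that of $X$ is.

Let $N_t=\int_0^t(F'b)(X_s)dW_s$ be the local martingale part of $Y$. By the Cauchy--Schwarz inequality,
\[
|Y_t-N_t|=\Big|\theta\int_0^t\frac ab(X_s)\,(F'b)(X_s)\,ds\Big|\leq|\theta|\sqrt{A_t}\,\sqrt{\langle N\rangle_t}.
\]
On $\{A_\infty<\infty\}$, fact (ii) therefore leaves two possibilities, a.s. Either $\langle N\rangle_\infty<\infty$ and $Y$ is bounded, or $\langle N\rangle_\infty=\infty$ and $Y$ is unbounded both above and below.

The left-hand side of \eqref{ito} is a difference of two nonnegative processes. If one of them is bounded, then $Y$ is bounded on one side. So $Y$ is bounded, and the other process is bounded too.
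\end{proof}

\begin{corollary}\label{info}
If $(A)$ holds and $a$ is nonzero, then $A_\infty=\infty$ a.s.
\end{corollary}

\begin{proof}
Almost surely on $\{A_\infty<\infty\}$, Theorem \ref{key} with $f=d$ says that $X$ is bounded, and with $f=1$ it says that $X$ is unbounded. So this event is null.
\end{proof}

We arrive at the main theorem.

\begin{theorem}[{\cite[Theorem 3.3]{mishura}}]\label{main}
If $(A)$ holds and $a$ is nonzero, then for every $\theta\in\R$ and every weak solution of \eqref{sde} we have $\hat\theta_t\to\theta$ a.s.\ as $t\to\infty$.
\end{theorem}

\begin{proof}
By Corollary \ref{info}, $\langle M\rangle_\infty=A_\infty=\infty$ a.s. Hence $M_t/A_t\to0$ a.s.\ by (ii), and \eqref{mle} gives the claim.
\end{proof}

\begin{remark}
Condition $(A)$ of \cite{mishura} also requires $d$ to be locally integrable, which we did not use. The hypothesis there that $a$ is not identically zero must be understood in our sense. Indeed, if $a=0$ almost everywhere, then \eqref{ito} with $f=d$ has $F=0$, so $A_t=0$ for all $t$ and the estimator is undefined.
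\end{remark}

\section{Strong consistency after discretization}

We now impose the condition used for discrete observations in \cite{mishura}:
\[
(B)\quad a,\ b,\ c\ \text{ are bounded, and }\ a,\ b\ \text{ are Lipschitz.}
\]
It implies $(A)$, because $b$ is continuous and has no zeros. Fix $0<\alpha<\frac12$, let $m_n=\lfloor n^{1+\alpha}\rfloor$, and set
\[
\hat\theta_n^d=\frac{\sum_{k=0}^{m_n}c(X_{k/n})\,(X_{(k+1)/n}-X_{k/n})}{\frac1n\sum_{k=0}^{m_n}d(X_{k/n})}
=\frac{\int_0^{T_n}c(X^n_s)dX_s}{\int_0^{T_n}d(X^n_s)ds},
\]
where $T_n=(m_n+1)/n$ and $X_s^n=X_{\lfloor ns\rfloor/n}$. Note that $n^\alpha\leq T_n\leq2n^\alpha$.

\begin{theorem}[{\cite[Theorem 4.1]{mishura}}]
If $(B)$ holds and $a$ is nonzero, then $\hat\theta_n^d\to\theta$ a.s.\ as $n\to\infty$.
\end{theorem}

\begin{proof}
We show that the numerator and the denominator differ from those of $\hat\theta_{T_n}$ by $o(1)$. Constants $C$ below do not depend on $n$, $s$, $x$ or $y$.

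The function $d$ is locally Lipschitz and $d'=2ca'-2c^2bb'$ almost everywhere, so $d$ is Lipschitz. The continuous function $g=a/b$ satisfies $g^2=d$. Hence $|g(x)-g(y)|^2\leq|d(x)-d(y)|$ when $g(x)g(y)\geq0$. In the remaining case we insert a zero of $g$ between $x$ and $y$, so that always $|g(x)-g(y)|^2\leq C|x-y|$. The identities
\begin{align*}
(c(y)-c(x))a(x)&=c(y)(a(x)-a(y))+d(y)-d(x),\\
(c(y)-c(x))b(x)&=c(y)(b(x)-b(y))+g(y)-g(x)
\end{align*}
and condition $(B)$ now give
\begin{equation}\label{lip}
|d(y)-d(x)|+|(c(y)-c(x))a(x)|+|(c(y)-c(x))b(x)|^2\leq C|x-y| .
\end{equation}

Fix $p$ with $(\frac12-\alpha)p>1$, and put
\[
R_n=\int_0^{T_n}|X_s-X_s^n|ds,\qquad U_n=\int_0^{T_n}\big(c(X^n_s)-c(X_s)\big)b(X_s)dW_s .
\]
As $a$ and $b$ are bounded, the Burkholder--Davis--Gundy inequality yields $E|X_s-X_s^n|^p\leq Cn^{-p/2}$. By Minkowski's inequality, $ER_n^p\leq Cn^{-(1/2-\alpha)p}$. The Burkholder--Davis--Gundy inequality and \eqref{lip} also give $E|U_n|^{2p}\leq C\,ER_n^p$. These bounds are summable in $n$, so $R_n\to0$ and $U_n\to0$ a.s.

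By \eqref{lip}, the denominators of $\hat\theta_n^d$ and $\hat\theta_{T_n}$ differ by at most $CR_n$, and the numerators by at most $CR_n+|U_n|$. Corollary \ref{info} and Theorem \ref{main} then show that
\[
\hat\theta_n^d=\frac{\hat\theta_{T_n}A_{T_n}+o(1)}{A_{T_n}+o(1)}\longrightarrow\theta\quad\text{a.s.}\qedhere
\]
\end{proof}

\end{document}
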